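# The Blind Sampler: Measuring Adaptivity in Bits in the Moderate-Confidence Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling removes a logarithmic factor from the cost of finding the best of $n$ arms. We ask how many bits about the data the sampling decisions must carry to obtain this saving. For Gaussian arms, we determine the trade-off between bits and samples on every instance, both for an oracle who is told the instance and for a learner who is told it up to a permutation. The leading constants are sharp for the oracle whenever each arm contributes a small share of the complexity, and for the learner whenever the shortage of bits dominates the cost. With equal gaps $\Delta$ and $b$ nats of feedback, the oracle's sample complexity is, to first order,
$$2n\Delta^{-2}\Big(\sqrt{\log(1/\delta)}+\sqrt{\log(n/b)}\Big)^2 .$$
Thus a linear sample size requires exponentially many different allocations, although the instance has only $n$ distinct permutations. Our lower bounds constrain only the final pull counts, while our algorithms pay for every sampling decision.

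## 1 Introduction

An adaptive sampler uses past observations to choose future measurements. One reason to do so is that the best allocation depends on an unknown instance. Simchowitz, Jamieson and Recht [1] identified a second reason. At moderate confidence, some bad arms temporarily resemble the best one and must be pulled further. They concluded that fixed sampling proportions can lose a factor of $\log n$, so a good allocation has to follow the noise as well as the instance.

This paper asks *how much* of the noise it has to follow. We separate an analyst, who sees the data, from a sampler, who pulls the arms, and count the bits that pass between them. It is not obvious that many are needed. The best arm can be named with $\log_2 n$ bits, and a random set of further arms can be drawn without looking at any data.

We find two effects.

1. **Following the noise.** Even if the instance is known and only has to be verified, an efficient allocation may need $\Omega(n)$ bits. With a bounded number of bits, the logarithmic penalty is the Shannon entropy of the weights $w_a\propto\Delta_a^{-2}$.
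2. **Locating the hard arms.** If the labels are shuffled, $b$ bits are worth $2^b$ blind attempts. The optimal cost is governed by the cheapest random allocation that is adequate, by luck, with probability $2^{-b}$. The resulting penalty can be polynomial in $n$.

Section 2 defines the model, and Section 3 states the results and compares them with earlier work. Section 4 presents the algorithm, whose analysis is deferred to Appendix A. Sections 5 and 6 prove the lower bounds.

## 2 Preliminaries

Rewards are Gaussian with unit variance. An algorithm is **$\delta$-correct** if, for every mean vector in $\mathbb R^n$, it returns a non-maximal arm with probability at most $\delta$, and it stops almost surely whenever the best arm is unique. Its cost is measured on a target instance $1\ge\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$. Set $\Delta_a=\mu_1-\mu_a$ for $a\geq 2$, and
$$\Delta_1=\Delta_2,\qquad H=\sum_{a=1}^n\Delta_a^{-2},\qquad w_a=\Delta_a^{-2}/H,\qquad L=\log(1/\delta).$$
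Logarithms are natural, and $\log_+=\max\{\log,0\}$.

As in [1], the transcript $\mathsf{Tr}$ lists an infinite sequence of samples from each arm. Arm $a$ is presented under the label $\pi(a)$. We write $N=(N_1,\dots,N_n)$ for the final pull counts indexed by label, $M_a=N_{\pi(a)}$ for the count of arm $a$, and $T=\sum_iN_i$.

**Definition 1.** A *protocol* consists of a sampler and an analyst who share a random seed $\xi$, independent of $(\pi,\mathsf{Tr})$. The sampler sees no rewards. At each step it pulls an arm, reads one bit from the analyst, or stops, as a function of $\xi$ and the bits read so far. The analyst sees all observed rewards and gives the final answer. The *feedback*, in nats, is $\log2$ times the expected number of bits read.

Given $\xi$, the strings on which the sampler stops are prefix-free and determine $N$. Hence a protocol with feedback $b$ satisfies
$$I(N;\pi,\mathsf{Tr})\le b .$$
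Our lower bounds use only this inequality.

Let $T_{\rm or}(b)$ be the infimum of $\mathbb ET$ over $\delta$-correct protocols with feedback at most $b$, when $\pi$ is the identity. Let $T_{\rm perm}(b)$ be the same infimum when $\pi$ is uniform. In both cases the protocol may be designed for $\mu$, but it must be correct everywhere.

Finally, let $u_g$ be the share of $\sum_{a\ge2}\Delta_a^{-2}$ contributed by *group* $g$, the suboptimal arms with $2^{-g-1}<\Delta_a\le2^{-g}$. Only nonempty groups are considered. Put
$$T_\infty=H\Big(L+\sum_gu_g\log(1/u_g)\Big).$$
The gap-entropy theorem ([2, Theorem 1.1]; see also [3]) gives $T_{\rm perm}(\infty)\ge cT_\infty$ for $\delta<0.1$ and an absolute constant $c>0$. We use this only to interpret our bounds.

## 3 Statements of Results

All bounds are expressed through
$$\sigma_a(p)=2\Delta_a^{-2}\Big(\sqrt L+\sqrt{\log_+(1/p)}\Big)^2 .$$
Roughly, after $\sigma_a(p)$ pulls, arm $a$ is still undecided with probability $p$.

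Throughout this section, $\eta\in(0,1/2]$ is arbitrary and $C$ is a sufficiently large constant **depending only on $\eta$**. We assume $\delta\le1/C$. In particular, $\delta$ may stay fixed while $n$ grows.

### 3.1 The Oracle

**Theorem 1.** Let $V(b)=\sum_a\sigma_a(bw_a)$. For every $\mu$ and every $b\ge C$,
$$(1-\eta)V(b)\le T_{\rm or}(b)\le(1+\eta+Cw_1)V(b).$$
The lower bound holds for all $b\ge1$ and every $\delta$-correct algorithm with $I(N;\mathsf{Tr})\le b$.

This is tight up to a constant on every instance, and sharp when $w_1$ is small. Since the instance is fixed, all the information counted here is about the noise. For bounded $b$, the cost is of order $H\big(L+\sum_aw_a\log(1/w_a)\big)$.

If all gaps equal $\Delta$, an algorithm with $\mathbb ET\le Kn\Delta^{-2}$ must have $I(N;\mathsf{Tr})\ge e^{-K}n$ once $n>e^K$. Its count vector therefore takes at least $\exp(e^{-K}n)$ values.

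### 3.2 Permutations

Define the nonincreasing *profile*
$$\tau_j=\max_{j\le m\le n}\sigma_m(j/m),\qquad j=1,\dots,n.$$
One should think of $\tau_j$ as the number of pulls needed by the $j$-th most stubborn arm of a run. Suppose that every arm receives an independent number of pulls distributed as $Y\ge0$. The least cost of covering the profile with probability $e^{-b}$ is
$$W(b)=n\cdot\min\Big\{\mathbb EY:\ \prod_{j=1}^n\mathbb P(Y\ge\tau_j)\ge e^{-b}\Big\}.$$
This is a convex program in the $n$ tail probabilities.

**Theorem 2.** For every $\mu$ and every $b\ge C$,
$$(1-\eta)\,W\big((1+\eta)b\big)\le T_{\rm perm}(b)\le(1+\eta)\,W\big((1-\eta)b\big)+CT_\infty .$$
The lower bound holds for all $b\ge0$ and every $\delta$-correct algorithm with $I(N;\pi,\mathsf{Tr})\le b$.

A cost of order $T_\infty$ is unavoidable even with unlimited feedback. The theorem therefore determines the whole curve up to a constant factor in samples and a factor $1\pm\eta$ in feedback. Where $W\gg T_\infty$, it is sharp in both coordinates. Appendix B derives two explicit forms.

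**Corollary 1.** Let $\Psi(t)=\sum_j\log_+(\tau_j/t)$. For a budget $Q\ge CT_\infty$, the infimal feedback $B(Q)$ needed for $\mathbb ET\le Q$ under uniform $\pi$ satisfies
$$(1-\eta)\,\Psi(2Q/n)\le B(Q)\le(1+\eta)\,\Psi\big(Q/(Cn)\big)+C .$$

**Corollary 2.** Let $C\le b\le n/C$.

(i) If all gaps equal $\Delta$, then $(1-\eta)V(b)\le T_{\rm perm}(b)\le(1+\eta)V(b)+CnL\Delta^{-2}$.

(ii) If $\Delta_a=(a/n)^\alpha$ for $a\ge2$, where $\alpha>0$, then $T_{\rm perm}(b)\asymp T_\infty+nL(n/b)^{2\alpha}$, with constants depending only on $\alpha$.

The lower bounds of [1] require correctness only on the permutations of $\mu$. The need to follow the noise persists under that weaker requirement.

**Proposition 1.** Let all gaps equal $\Delta$, let $\pi$ be uniform, and let $1\le b\le n/C$. If an algorithm succeeds with probability at least $1-\delta$ on each permutation of $\mu$ and has $I(N;\mathsf{Tr}\mid\pi)\le b$, then
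$$\mathbb ET\ge(1-\eta)\,n\Delta^{-2}\log(n/b).$$

### 3.3 Comparison with Earlier Work

For equal gaps, Theorem 2 of [1] shows that $m$ arms must be pulled $\gtrsim\Delta^{-2}\log(n/m)$ times. Bounds of order $\max_m\Delta_m^{-2}\log m$ for the best arm appear in [1, 4]. Our profile combines these two expressions. The loss of $\log n$ for fixed proportions noted in [1] is, up to constants, the zero-feedback end of the equal-gap curve. Katz-Samuels et al. [5] treat that end for linear bandits, bounding a non-interactive maximum-likelihood oracle by a Gaussian width. The unlimited-feedback end is the gap-entropy theorem [2, 3].

Adaptivity is usually measured in rounds [6], which leave the number of bits per round unrestricted. Rate limits between a decision maker and the agents who pull the arms were studied for contextual regret in [7]. The recent paper [8] counts the worst-case feedback needed for bounded excess cost in multi-metric sequential evaluation.

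The closest information bound we know is due to Huang et al. [9]. They show that near-minimax regret forces a thresholded sampling profile to reveal linearly many bits about a hidden subset of good arms. That information concerns the instance, whereas Theorem 1 applies when the instance has no entropy. Measuring a choice by its mutual information with the data follows Russo and Zou [10]. We know of no earlier characterization of the curves in Theorems 1 and 2.

**Conventions for the proofs.** We fix a sufficiently small $\epsilon\le1/20$, depending on $\eta$, and then take $L$ sufficiently large in terms of $\epsilon$ alone. Constants $C_\epsilon$ depend only on $\epsilon$, and $O(\cdot)$ hides absolute constants.

## 4 Thinned Elimination

The analyst runs an elimination algorithm with active set $S$. Describing $S$ would be too expensive, so the sampler holds only a random superset $P$. We shrink $P$ with a device from the set-disjointness protocol of Håstad and Wigderson [11].

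**Lemma 1 (Thinning).** Suppose both parties know $P$ and $\kappa\in(0,1]$, and the analyst knows $S\subseteq P$. Using feedback at most
$$(1+\epsilon)|S|\log(1/\kappa)+\log(4/\epsilon),$$
they can agree on a subset of $P$ that contains $S$ and retains each element of $P\setminus S$ independently with probability $\kappa$.

*Proof.* Draw fresh sets $Z_1,Z_2,\dots$ from the seed, each containing each label independently with probability $\kappa$. The analyst sends the first $J$ with $S\subseteq Z_J$, and the new set is $P\cap Z_J$. Since $\sum_{j\geq 1}j^{-1-\epsilon}\le2/\epsilon$, some prefix code spends at most $(1+\epsilon)\log J+\log(4/\epsilon)$ nats. Finally, $\mathbb E\log J\le\log\mathbb EJ=|S|\log(1/\kappa)$. ∎

Put $\theta=\mu_1-\epsilon\Delta_2$. An arm passes *confirmation* if the mean of $m_0=\lceil16L/(\epsilon\Delta_2)^2\rceil$ fresh samples is at least $\mu_1-\epsilon\Delta_2/2$. An arm with mean below $\theta$ passes with probability at most $\delta^2$. An arm with mean $\mu_1$ fails with probability at most $\delta^2$.

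> **Thinned Elimination (one trial).** Start with $S_0=P_0$. In round $r=0,1,\dots$:
> 1. The sampler pulls the arms in $P_r$ a prescribed number of times.
> 2. The analyst forms $S_{r+1}$ by removing from $S_r$ every arm whose upper confidence bound is below $\theta$.
> 3. They thin $P_r$ around $S_{r+1}$ to obtain $P_{r+1}$.
>
> After the last round, if a single candidate remains and passes confirmation, return it. Otherwise the trial fails.

Appendix A supplies the parameters. The use of a target threshold, confirmation, restarts and a backup test follows the instance-tuned algorithm of [2]; see also Appendix A.1 of [1].

**Lemma 2 (Restarts).** Suppose a trial stops almost surely and has the following properties when the reward variance is $1/i$, for each integer $i\ge1$.

- On every mean vector, it returns a non-maximal arm with probability at most $(\delta/4)^i$.
- On the target, it fails with probability at most $2\epsilon$, takes at most $T_0$ pulls in expectation, and has feedback at most $b_0$.

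Then some $\delta$-correct protocol has, on the target, $\mathbb ET\le(1+O(\epsilon))T_0+n$ and feedback at most $(1+O(\epsilon))(b_0+1)$.

*Proof.* Run independent trials, replacing each sample in trial $i$ by the average of $i$ samples. After each failure, draw one extra sample from every arm. Following the $i$-th failure, form intervals of radius $\sqrt{2\log(8ni^2/\delta)/i}$ around the means of these extra samples. If one interval lies above all the others, return its arm. One bit per trial tells the sampler whether to stop.

The backup test errs with probability at most $\delta/2$ and ensures termination when the best arm is unique. The trials contribute error at most $\sum_i(\delta/4)^i\le\delta/2$. On the target, trial $i$ is reached with probability at most $(2\epsilon)^{i-1}$, and summing over $i$ gives the costs. ∎

## 5 Lower Bounds via Censored Tilting

We construct events, each depending on a single arm, that force that arm to be pulled many times. An algorithm must then either pull most arms that many times or reveal information about which events occurred.

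The events are censored tiltings in the sense of [1]. We calibrate them by the Neyman–Pearson lemma to obtain sharp constants. Let $\bar\Phi$ be the standard Gaussian tail and $z_p=\bar\Phi^{-1}(p)$. Standard tail estimates give
$$z_p\ge\sqrt{2\log(1/p)}-C_\epsilon\qquad\text{for }0<p\le1-\epsilon/2. \tag{1}$$

**Lemma 3.** Let $\mathbb P'$ be obtained from $\mathbb P$ by shifting the mean of arm $a$ by $\pm d$. Let $p,\beta\in(0,1)$ and $d\sqrt s\le z_p+z_\beta$. Then there is an event $E$ of probability $p$, determined by the first $\lfloor s\rfloor$ samples of arm $a$ and auxiliary randomness, such that
$$\mathbb P(E\cap F)\le(p/\beta)\,\mathbb P'(F)$$
for every event $F$ of the run contained in $\{M_a\le s\}$.

*Proof.* Let $P,P'$ be the two laws of these samples, and put $\gamma=p/\beta$. If $P(A)\le p$, the Neyman–Pearson lemma gives $P'(A^c)\ge\bar\Phi(d\sqrt s-z_p)\ge\beta$. Therefore
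$$\int\min(dP,\gamma\,dP')=\inf_A\{P(A)+\gamma P'(A^c)\}\ge p.$$
Given the samples, let $E$ occur with probability $c\min\{1,\gamma\,dP'/dP\}$, where $c\le1$ is chosen so that $\mathbb P(E)=p$. The law of the samples restricted to $E$ is at most $\gamma P'$. The claim follows because $F$ depends on arm $a$ only through these samples. ∎

Let $G$ be the event that the algorithm returns $\pi(1)$.

**Lemma 4.** For every arm $a$, every $0<p\le1-\epsilon$ and every $0\le s\le(1-\epsilon)\sigma_a(p)$, there is such an event $E$ of probability $p$ for which every $\delta$-correct algorithm has
$$\mathbb P(E,\ M_a\le s,\ G)\le\epsilon p .$$

*Proof.* Take $\beta=\delta/\epsilon$. For large $L$, (1) gives $\Delta_a\sqrt s<z_p+z_\beta$, so Lemma 3 applies with some $d>\Delta_a$. Shift the mean upward if $a\ge2$ and downward if $a=1$. In both cases arm $1$ is no longer maximal, so $\mathbb P'(G)\le\delta$. ∎

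To pass from events to information, we use the Donsker–Varadhan inequality. For bounded $f$,
$$I(X;Z)\ge\mathbb Ef(X,Z)-\mathbb E\log\mathbb E'e^{f(X,Z')}, \tag{2}$$
where $\mathbb E'$ averages over an independent copy $Z'$ of $Z$.

**Lemma 5.** For $a$ in some set of arms, let $E_a$ be determined by arm $a$'s samples and its own auxiliary randomness. Put $p_a=\mathbb P(E_a)$ and $k=\sum_ap_a$. Suppose that $\mathbb P(G^c)\le\delta$ and $\mathbb P(E_a,M_a\le s_a,G)\le\zeta p_a$. Then
$$\sum_a\mathbb P(E_a,\ M_a\le s_a)\le\zeta k+\sqrt\delta\,(k+1). \tag{3}$$
If also $I(N;\mathsf{Tr}\mid\pi)\le b$, then
$$\sum_ap_a\,\mathbb P(M_a\le s_a)\le(\zeta+\epsilon)k+\sqrt\delta\,(k+1)+b/\epsilon. \tag{4}$$

*Proof.* The events are independent, so $X=\sum_a\mathbf 1_{E_a}$ has $\mathbb EX^2\le k^2+k$. Cauchy–Schwarz gives $\mathbb E[X\mathbf 1_{G^c}]\le\sqrt\delta(k+1)$, which proves (3).

Now apply (2), conditionally on $\pi$, to $N$ and $(\mathbf 1_{E_a})_a$, with $f=\epsilon\sum_a\mathbf 1_{E_a}\mathbf 1\{M_a>s_a\}$. Data processing and independence give
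$$b\ge\epsilon\sum_a\mathbb P(E_a,M_a>s_a)-(e^\epsilon-1)\sum_ap_a\mathbb P(M_a>s_a).$$
Substituting (3) and $e^\epsilon-1\le\epsilon+\epsilon^2$ yields (4). ∎

### 5.1 Proof of the Lower Bound in Theorem 1

Write $V=V(b)$, $v_a=\sigma_a(bw_a)$ and $\bar k=b/\epsilon^2\geq 1$. Choose
$$p_a=\min\{1-\epsilon,\ \bar kv_a/V\}.$$
We have
$$\log_+\frac1{bw_a}-\log\frac1{p_a}\le\log_+\frac{p_a}{bw_a}\le\frac{v_a}{\epsilon^2Vw_a}.$$
Since $V\ge2HL$, this implies
$$\sqrt{v_a}-\sqrt{\sigma_a(p_a)}\le\sqrt{\frac{2Hv_a}{\epsilon^2V}}\le\frac{\sqrt{v_a}}{\epsilon\sqrt L}.$$
Thus $\sigma_a(p_a)\ge(1-\epsilon)v_a$ for large $L$, and Lemma 4 provides events $E_a$ at depths $s_a=(1-\epsilon)^2v_a$.

If $p_a=1-\epsilon$, then $\mathbb P(M_a\le s_a)\le2\epsilon+\delta\le3\epsilon$. The other arms have $p_a=\bar kv_a/V$ and total mass at most $\bar k$. For these arms, (4) with $\zeta=\epsilon$ and $\sqrt\delta\le\epsilon$ gives $\sum p_a\mathbb P(M_a\le s_a)\le5\epsilon\bar k$. Altogether $\sum_av_a\mathbb P(M_a\le s_a)\le8\epsilon V$, and so
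$$\mathbb ET\ge\sum_as_a\mathbb P(M_a>s_a)\ge(1-\epsilon)^2(1-8\epsilon)V.\qquad∎$$

### 5.2 Proof of Proposition 1

Let $k=b/\epsilon^2$, $p=k/(n-1)$ and $s=2(1-\epsilon)\Delta^{-2}\log(n/b)$. For $a\ge2$, let $\mathbb P'$ raise the mean of arm $a$ to exactly $\mu_1$. Since $\pi$ is uniform, arms $1$ and $a$ are then exchangeable, so $\mathbb P'(G)\le1/2$.

For large $n/b$, (1) allows us to use Lemma 3 with $d=\Delta$ and $\beta=1/(1+\epsilon)$. Hence (4) holds with $\zeta=(1+\epsilon)/2$. It shows that the average of $\mathbb P(M_a\le s)$ over $a\ge2$ is at most $1/2+5\epsilon$. Therefore $\mathbb ET\ge(n-1)(1/2-5\epsilon)s$. ∎

## 6 Applying Tilting to Permutations

We now prove the lower bound in Theorem 2. Put $\alpha=(1-\epsilon)^2$ and $s_j=\alpha\tau_j$. The proof must charge for all entries of the profile at once without using any arm twice. To do this, we give each arm at most one mark.

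### 6.1 Planting the Profile

**Lemma 6.** There are marks $D_a\in\{0,1,\dots,n\}$, each determined by arm $a$'s samples and its own auxiliary randomness, such that for every $j\ge1$,
$$\sum_a\mathbb P(D_a=j)=\alpha,\qquad\sum_a\mathbb P(D_a=j,\ M_a\le s_j)\le2\epsilon\alpha .$$

*Proof.* Choose $K=K(\epsilon)$ with $(2/\epsilon)(2/K)^\epsilon\le\epsilon$. Let $m_j$ attain the maximum defining $\tau_j$. Define weights $x_{a,j}$, equal to zero except as follows.

- If $m_j\le Kj$, set $x_{j,j}=1-\epsilon$.
- If $m_j>Kj$, set $x_{a,j}=(2/j)(j/m_j)^\epsilon$ for $m_j/2<a\le m_j$.

Fix $a$. An index $j$ of the second kind with $x_{a,j}>0$ has $m_j\ge a$ and $j<2a/K$. The total weight of these indices is at most
$$2a^{-\epsilon}\sum_{j<2a/K}j^{\epsilon-1}\le(2/\epsilon)(2/K)^\epsilon\le\epsilon.$$
Hence $\sum_jx_{a,j}\le1$.

Put $p_j=\alpha/\sum_ax_{a,j}$. We claim that $p_j\le1-\epsilon$, and that $\sigma_a(p_j)\ge(1-\epsilon)\tau_j$ whenever $x_{a,j}>0$. For the first kind, $p_j=1-\epsilon$ and $\tau_j\le2\Delta_j^{-2}(\sqrt L+\sqrt{\log K})^2$, so the claim holds for large $L$. For the second kind, it follows from $p_j\le\alpha(j/m_j)^{1-\epsilon}$ and $\Delta_a\le\Delta_{m_j}$.

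Each arm $a$ now independently selects index $j$ with probability $x_{a,j}$, and no index with the remaining probability. If it selects $j$ and the event of Lemma 4 for $(a,p_j,s_j)$ occurs, set $D_a=j$. Otherwise set $D_a=0$. The first identity holds by the choice of $p_j$. Applying (3) to the events $\{D_a=j\}$ bounds the second sum by $\epsilon\alpha+2\sqrt\delta\le2\epsilon\alpha$. ∎

### 6.2 Extracting a Blind Allocation

Let $R_j=\frac1n|\{i:N_i>s_j\}|$ and $\rho_j=\mathbb ER_j$. Lemma 6 implies $\rho_j>0$. Let $\mathcal J=\{j\geq 1:\rho_j\le e^{-\sqrt\epsilon}\}$, and define
$$\phi_j(y)=\epsilon+\mathbf 1\{y>s_j\}/\rho_j\quad(j\in\mathcal J),\qquad\phi_j\equiv1\quad(j\notin\mathcal J).$$
We apply (2) to $N$ and $(\pi,D)$, with
$$f=\sum_a\log\phi_{D_a}(N_{\pi(a)}).$$
By data processing, $I(N;\pi,D)\le b$. By Lemma 6,
$$\mathbb Ef\ge\alpha\sum_{j\in\mathcal J}\big[(1-2\epsilon)\log(1/\rho_j)-2\epsilon\log(1/\epsilon)\big].$$

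For the second term of (2), we use negative association [12]: if $(X_a)$ is a uniform permutation of a fixed real vector and the $g_a$ are nonnegative and nondecreasing, then $\mathbb E\prod_ag_a(X_a)\le\prod_a\mathbb Eg_a(X_a)$. The marks are independent of each other and of $\pi$. Taking $g_a(y)=\mathbb E\phi_{D_a}(y)$, we obtain, for fixed $N$,
$$\mathbb E'e^f\le\prod_a\Big[1+\sum_{j\in\mathcal J}\mathbb P(D_a=j)\Big(\epsilon+\frac{R_j}{\rho_j}-1\Big)\Big]\le\exp\Big(\alpha\sum_{j\in\mathcal J}\Big(\epsilon+\frac{R_j}{\rho_j}-1\Big)\Big).$$
Thus $\mathbb E\log\mathbb E'e^f\le\alpha\epsilon|\mathcal J|$. Since $\log(1/\rho_j)\ge\sqrt\epsilon$ on $\mathcal J$, for small $\epsilon$ we conclude that
$$b\ge\big(1-O(\sqrt\epsilon\log(1/\epsilon))\big)\sum_{j\in\mathcal J}\log\frac1{\rho_j}\ge\frac1{1+\eta}\sum_{j\in\mathcal J}\log\frac1{\rho_j}. \tag{5}$$

Let $U$ be an independent uniform label, and define $Y\geq 0$ by
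$$\mathbb P(Y>y)=\min\{1,\ e^{\sqrt\epsilon}\,\mathbb P(N_U>\alpha y)\}.$$
Then $\mathbb P(Y\ge\tau_j)$ is at least $\rho_j$ for $j\in\mathcal J$, and equals $1$ otherwise. By (5), $Y$ is feasible for $W((1+\eta)b)$. Its cost is $n\mathbb EY\le e^{\sqrt\epsilon}\alpha^{-1}\mathbb ET$, which proves the bound. ∎

## 7 Conclusion

The observation in [1] that an allocation must follow the noise has a precise quantitative form. Censored tilting identifies the events that the allocation has to cover, and random thinning covers them at the optimal rate.

Our protocols are tuned to the target means, as the instance-wise benchmark permits. We do not know whether a single protocol attains Theorem 2 for all targets. We also leave open the leading constant where $T_{\rm perm}(b)$ is of order $T_\infty$, and the extension to top-$k$ selection.

## A Upper Bound Proofs

We verify the hypotheses of Lemma 2. Rewards enter the analysis only through the tail bound $e^{-mx^2/2}$ for a one-sided deviation $x$ in the mean of $m$ samples. At variance $1/i$, each such bound is raised to the power $i$. The cost estimates therefore remain valid, and a sum of error bounds totalling at most $\delta/4$ becomes at most $(\delta/4)^i$. So it suffices to treat variance one.

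### A.1 The Oracle

Put $h=1/\epsilon$, $\ell_a=\log_+(1/(bw_a))$ and
$$n_a=\Big\lceil2(1-\epsilon)^{-2}\Delta_a^{-2}\big(\sqrt{L+h}+\sqrt{\ell_a+h}\big)^2\Big\rceil\le(1+3\epsilon)\sigma_a(bw_a).$$
Start from $S_0=P_0=\{2,\dots,n\}$. In round $r$, each $a\in P_r$ receives $2^rn_a$ fresh samples. An arm of $S_r$ survives if their mean is at least $\theta-\sqrt{2(L+h)/n_a}$. One bit announces whether $S_{r+1}$ is empty. If it is, arm $1$ goes to confirmation. Otherwise we thin with $\kappa=\epsilon$. The trial fails if $S_n\ne\emptyset$.

**Correctness.** Suppose arm $1$ is not maximal. If its mean is below $\theta$, it passes confirmation with probability at most $\delta^2$. Otherwise another arm has mean above $\theta$, and that arm is eliminated with probability at most $\sum_re^{-2^r(L+h)}\le\delta/4$.

**Costs.** On the target, $\theta-\mu_a\ge(1-\epsilon)\Delta_a$ for $a\geq 2$, so
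$$\mathbb P(a\in S_{r+1})\le e^{-2^r(\ell_a+h)}\le e^{-2^rh}\min\{1,bw_a\}.$$
The failure probability is at most $ne^{-2^{n-1}h}+\delta^2\le2\epsilon$. The expected number of pulls of arm $a\ge2$ is at most
$$n_a\sum_{s\ge0}\mathbb P(a\in S_s)\sum_{r\ge s}2^r\epsilon^{r-s}\le(1+O(\epsilon))n_a .$$
Confirmation costs at most $C_\epsilon L\Delta_2^{-2}\le C_\epsilon w_1V(b)$.

Thinning takes place only around nonempty sets, so the feedback is at most
$$1+O(\log(1/\epsilon))\sum_r\mathbb E|S_{r+1}|\le1+O(\log(1/\epsilon))e^{-1/\epsilon}b\le1+b/2.$$
Lemma 2 and $n\le V(b)/(2L)$ complete the proof of Theorem 1. ∎

### A.2 Permutations

**Preliminaries.** Put $b'=(1-\eta)b$. Let $Y$ attain $W(b')$, and set
$$t=\max\{\mathbb EY,1\},\quad\lambda=1+5\epsilon,\quad K=(4/\epsilon)^{1/\epsilon},\quad A=(2K/\epsilon)^{1/\epsilon}.$$
Define depths by $d_0=\epsilon t$ and $d_{r+1}=(1+\epsilon)d_r$, up to the first index $r_0$ with $d_{r_0}\ge At$. For $r\ge r_0$, let $d_{r+1}=Kd_r$. Note that $r_0$ depends only on $\epsilon$. The last round $R$ is the first with $d_R\ge\lambda\tau_1$.

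Set $\rho_0=1$ and
$$\rho_{r+1}=\begin{cases}\max\{\mathbb P(Y\ge d_r/\lambda),\ (t/d_{r_0})^{1+\epsilon}\},&r<r_0,\\ (t/d_r)^{1+\epsilon},&r\ge r_0.\end{cases}$$
This sequence is positive and nonincreasing. For each group $g$, put $h_g=128\cdot4^g(L+\log(1/u_g))$. Let $L_R=L+\log64$, and for $r<R$ let
$$L_r=\min\Big\{L+\log\big(64(r+1)^2\big),\ \min_{g:\,h_g\le d_r}4^{-g}d_r/64\Big\}\ge L .$$

Start from $S_0=P_0=[n]$. Round $r$ brings every arm in $P_r$ up to $\lceil d_r\rceil$ samples. An arm of $S_r$ survives if its empirical mean is at least $\theta-\sqrt{2L_r/d_r}$. For $r<R$, we thin with $\kappa=\rho_{r+1}/\rho_r$.

After round $R$, we thin with $\kappa=\epsilon^3/9$, around $S_{R+1}$ if it is a singleton and around $\emptyset$ otherwise. Every retained arm receives $m_0$ fresh samples, which are used to confirm the singleton if there is one. The trial treats all labels alike, so we analyze it with $\pi$ the identity.

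**Step 0: Correctness.** The depths grow by a factor of at least $1+\epsilon$, so for small $\delta$,
$$\sum_{r\le R}e^{-L_r}\le\frac\delta{64}\Big(1+\sum_{r\ge1}r^{-2}\Big)+\sum_g\sum_{k\ge0}(\delta u_g)^{2(1+\epsilon)^k}\le\frac\delta4 .$$
If the largest mean is at least $\theta$, an error requires the elimination of a fixed maximal arm, and this sum bounds its probability. Otherwise an error requires an arm with mean below $\theta$ to pass confirmation, which has probability at most $\delta^2$.

**Step 1: Counting survivors.** Let $\lambda_r=\lambda$ if $r<r_0$ or $r=R$, and $\lambda_r=(d_r/t)^\epsilon$ otherwise. In the second case $\lambda_r\ge2^{r-r_0+1}$. Hence, for large $L$ and all $r\le R$,
$$\lambda_r\ge\lambda\qquad\text{and}\qquad\lambda_r\ge\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\frac{L_r}L .$$

Suppose $d_r\ge\lambda_r\tau_j$ and $a\ge\max\{j,2\}$. Since $\tau_j\ge\sigma_a(j/a)$,
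$$(1-\epsilon)\Delta_a\sqrt{d_r/2}-\sqrt{L_r}\ge\epsilon\sqrt L+(1+\epsilon)\sqrt{\log(a/j)} .$$
It follows that $\mathbb P(a\in S_{r+1})\le e^{-\epsilon^2L}(j/a)^{1+\epsilon}$, and therefore
$$\sum_{a\ge\max\{j,2\}}\mathbb P(a\in S_{r+1})\le e^{-\epsilon^2L}\,\frac{2j}\epsilon\le\epsilon j. \tag{6}$$
Taking $r=R$ and $j=1$ shows that the trial fails with probability at most $\epsilon+\delta/4+\delta^2\le2\epsilon$.

For $r<R$, let $k_r=|\{j:d_r<\lambda_r\tau_j\}|$, which is at least $1$. Applying (6) with $j=k_r+1$ gives
$$\mathbb E|S_{r+1}|\le(1+2\epsilon)k_r ,$$
and this bound is trivial when $k_r=n$.

**Step 2: Feedback.** By Lemma 1, the feedback is at most
$$(1+O(\epsilon))\sum_{r<R}k_r\log\frac{\rho_r}{\rho_{r+1}}+R\log(4/\epsilon)+C_\epsilon .$$
Fix $j$, and let $r$ be the last round before $R$ with $d_r<\lambda_r\tau_j$, if there is one. By telescoping, $j$ contributes at most $\log(1/\rho_{r+1})$ to the sum.

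If $r<r_0$, then $\rho_{r+1}\ge\mathbb P(Y\ge\tau_j)$. If $r\ge r_0$, Markov's inequality gives
$$(d_r/t)^{1-\epsilon}<\tau_j/t\le1/\mathbb P(Y\ge\tau_j). \tag{7}$$
In both cases, $j$ contributes at most $\frac{1+\epsilon}{1-\epsilon}\log(1/\mathbb P(Y\ge\tau_j))$. Since $Y$ is feasible, the sum is at most $(1+O(\epsilon))b'$.

If $R>r_0$, then (7) with $j=1$ gives $(R-1-r_0)\log K\le2b'$. Thus in all cases $R\log(4/\epsilon)\le2\epsilon b'+C_\epsilon$. The total feedback is at most $(1+O(\epsilon))b'+C_\epsilon$.

**Step 3: Counting pulls.** Rounding the depths costs at most $n$ pulls. Condition on the transcript, which determines the sets $S_r$. Let $s\le R$ be the last index with $a\in S_s$. For $s\le r\le R$, arm $a$ lies in $P_r$ with probability $\rho_r/\rho_s$.

If $s=0$, its expected depth is at most
$$d_0+\sum_{r\ge0}\rho_{r+1}(d_{r+1}-d_r)\le\epsilon t+(1+\epsilon)\lambda\,\mathbb EY+tA^{-\epsilon}+2KtA^{-\epsilon}\le(1+O(\epsilon))t .$$
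Here the second term comes from integrating the tail of $Y$, the third from the floor $(t/d_{r_0})^{1+\epsilon}$, and the fourth from the rounds $r\ge r_0$.

If $s\ge1$, its expected depth is at most $\sum_{r\ge s}d_r\rho_r/\rho_s\le C_\epsilon d_{s-1}$. Indeed, $d_{r_0+1}\le C_\epsilon d_0$, and from index $r_0+1$ onward $d_r\rho_r$ at least halves at each step. These cases therefore contribute at most
$$C_\epsilon\sum_a\sum_{r<R}d_r\,\mathbb P(a\in S_{r+1}). \tag{8}$$

For $a=1$, the inner sum is at most $C_\epsilon\tau_1$, and $\tau_1\le4H(L+1)$ because $m\Delta_m^{-2}\le H$. For an arm $a\ge2$ in group $g$, the rounds with $d_r<h_g$ contribute at most $C_\epsilon h_g$. In the remaining rounds the confidence radius is at most $2^{-g}/\sqrt{32}\le0.36\Delta_a$, so the arm survives with probability at most $e^{-d_r\Delta_a^2/8}$. These rounds contribute at most $C_\epsilon\Delta_a^{-2}$. Since $4^g\le\Delta_a^{-2}$, expression (8) is at most $C_\epsilon T_\infty$.

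Finally, $m_0\le9\tau_1/\epsilon^2$. Given $P_R$, confirmation therefore costs at most $9\tau_1/\epsilon^2+\epsilon|P_R|d_R$ in expectation, and $|P_R|d_R$ is at most the number of pulls already made.

The trial thus takes at most $(1+O(\epsilon))W(b')+C_\epsilon T_\infty$ pulls in expectation. Lemma 2, with $\epsilon$ small and $b\ge C$, completes the proof of Theorem 2. ∎

## B Proofs of the Corollaries

For $1\le k\le n$, $t>0$ and $\gamma>1$,
$$b\ge\Psi(W(b)/n),\qquad W(b)\ge n\tau_ke^{-b/k},\qquad W(\gamma\Psi(t))\le\frac\gamma{\gamma-1}\,nt. \tag{9}$$
The first inequality is Markov's. The second holds because a feasible $Y$ has $\mathbb P(Y\ge\tau_k)^k\ge e^{-b}$. For the third, take $\mathbb P(Y\ge y)=\min\{1,(t/y)^\gamma\}$.

**Corollary 1.** Apply Theorem 2 with accuracy $\eta/8$. The first inequality in (9) gives the lower bound. The third, with $\gamma=1+\eta/8$ and $t=Q/(Cn)$, gives the upper bound. ∎

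**Corollary 2(i).** Here $\tau_j=2\Delta^{-2}(\sqrt L+\sqrt{\log(n/j)})^2$ and $T_\infty=nL\Delta^{-2}$. Take $k=\lceil b/\epsilon\rceil\le n$. For large $L$, we have $(1-\epsilon)V(b)\le n\tau_k\le V(b)$ and
$$\Psi(\tau_k)\le\sum_{j\le k}2\sqrt{\log(k/j)/L}\le2k/\sqrt L\le\epsilon b/2 .$$
With $\gamma=1/\epsilon$, (9) gives $W(2b)\ge e^{-2\epsilon}n\tau_k$ and $W(b/2)\le n\tau_k/(1-\epsilon)$. Now apply Theorem 2. ∎

**Corollary 2(ii).** Here $\tau_j\asymp L(n/j)^{2\alpha}$. The lower bound follows from Theorem 2, the second inequality in (9) with $k=\lceil b\rceil$, and the gap-entropy theorem. For the upper bound, let $t$ be a sufficiently large multiple of $L(n/b)^{2\alpha}$. Since $\sum_{j\geq 1}\log_+(x/j)\le x$ for all $x>0$, we get $\Psi(t)\le b/4$. Apply (9) with $\gamma=2$, and then Theorem 2. ∎
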